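# An m-step method for singular nonlinear equations, with asymptotically optimal order at double roots in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one Jacobian and $m$ function values per iteration, the $m$-step Levenberg–Marquardt method has order $m+1$ under a local error bound. That bound fails at every isolated singular root. We study what the same information can achieve there, for smooth equations and in exact arithmetic. Under a Hölderian error bound of any exponent, and hence for every analytic system in $\mathbb R^n$, we obtain local order proportional to $m$ for large $m$. At a regular singular root of order $d$, a method that alternates two kinds of iteration has R-order at least $m/\sqrt{2d-1}-O(1)$. Both methods take the corank and the exponent as inputs. Conversely, in Hilbert space no deterministic method, even with unlimited memory, can guarantee R-order above $m/\sqrt3+O(1)$ for $d=2$, or above $m/(\sqrt{2d}-\frac12)+O(1)$ for $d\ge3$. The corresponding error bounds hold in $\mathbb R^n$ while the number of function values is below a fixed fraction of $n$. Thus the optimal dimension-independent order at double roots is $m/\sqrt3+O(1)$.

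**Keywords:** Systems of nonlinear equations, Frozen Jacobian, Singular root, Hölderian error bound, Optimal order

**MSC:** 65H10, 65J15, 65Y20

## 1. Introduction

Consider the system

$$F(x)=0,\tag{1}$$

where $F$ is a smooth map of $\mathbb R^n$, or of a real Hilbert space, into itself. Write $J=F'$, and let $X^*$ be the solution set.

When Jacobians are expensive, it is natural to use each of them several times. Shamanskii [1] did this for Newton's method. For the Levenberg–Marquardt (LM) method, Yamashita and Fukushima [2] replaced nonsingularity by the local error bound $\|F(x)\|\ge c\operatorname{dist}(x,X^*)$. Under this bound, Fan [3] obtained order three from two steps with a frozen matrix, and Yang [4] obtained order four from three steps. Fan [5] and Chen, Ma and Su [6] obtained order $m+1$ from $m$ steps.

The experiments in [6] use the singular problems of Schnabel and Frank [7]. At an isolated singular root, however, the local error bound fails, and the order can collapse. For $F(\tau)=\tau^2$, each frozen LM step at most halves the error, whatever the nonnegative LM parameter is. So the question behind [6] remains unanswered on such problems: how much order can one Jacobian and $m$ function values buy?

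Several results bear on this question. Newton's method is typically linear at singular roots [8], the chord method is sublinear [9], and Broyden's method is studied in [10]. Superlinear results for LM methods under Hölderian error bounds [11, 12] cannot include $\tau^2$, by the example above. For restricted classes of singular roots, Kelley [13] recovered superlinear convergence with one Jacobian and two function values. Tensor methods [7, 14] also do so at certain roots of corank one. Deflation [15] restores quadratic convergence by using higher derivatives. The barriers of Colbrook [16] and Castro Marín [17] concern simple roots and methods without memory, and are exponential in the number of evaluations. We know of no earlier result determining how the order grows with $m$ at a singular root.

We prove three results. In the first two, the corank $\kappa$ and the integer $d$ are given, $m$ is large in terms of them, and the starting point is near a solution.

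- If $\|F(x)\|\ge c\operatorname{dist}(x,X^*)^d$, then order $c(\kappa,d)\,m$ is attainable (Theorem 3.5). Solutions need not be isolated.
- At a regular singular root of order $d$ (Assumption 3.2), R-order $m/\sqrt{2d-1}-O(1)$ is attainable (Theorem 3.7).
- For deterministic methods in high dimension, the coefficient $1/\sqrt{2d-1}$ is optimal when $d=2$. It is within a factor $1.15$ of optimal for every $d$, and asymptotically optimal as $d\to\infty$ (Theorem 4.1).

The square root comes from an alternation. From a point with residual $r$, we reach distance $O(r^{p/d})$ using $p+O(1)$ function values. Simply repeating this guarantees order about $m/d$. It is better to spend part of every other iteration lowering the residual, without lowering the distance. That iteration has order about $m/(2d-1)$, and it lets the next one have order about $m$.

Several ingredients are classical. We use Lyapunov–Schmidt reduction, and we locate a multiple root through a derivative of the reduced equation, as in deflation. Power series along a path are computed with one matrix in [18], and by finite differences in [19]. Reparametrizing a path by a power is familiar from singular endgames [20]. The lower bound uses a resisting oracle in the sense of [21].

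Section 2 gives the algorithms and Section 3 their local convergence. Section 4 proves the lower bound. Section 5 relates the assumptions to the test problems of [6].

## 2. The m-step algorithms

An *$m$-step method* evaluates, in iteration $k$, the Jacobian at $x_k$ and at most $m$ values of $F$, the first at $x_k$.

Fix integers $\kappa\ge1$ and $d\ge2$. At the current point $x$, stop if $F(x)=0$. Otherwise put

$$J=J(x),\qquad T=\|F(x)\|^{1/d}.$$

Let the columns of $V$ and $W$ be orthonormal bases of the right and left singular subspaces for the $\kappa$ smallest singular values of $J$. Let $Q=I-WW^T$, and let $\Gamma$ be the pseudoinverse of $QJ$. Near the roots considered below, $\Gamma J=I-VV^T$.

These operators stay frozen during the iteration. A *chord step* is $y\mapsto y-\Gamma F(y)$. It preserves the coordinate $\tau=V^T(y-x)\in\mathbb R^\kappa$.

Fix a set $\Xi$ of $\binom{\kappa+2d}{\kappa}$ points in the unit ball of $\mathbb R^\kappa$, unisolvent for polynomials of degree at most $2d$.

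**Procedure Zoom$(L)$.** Set $\tau_0=0$ and $r_l=T^{2^{l-1}}$. For $l=0,\dots,L$:

*Step 1.* For each $\tau\in\tau_l+r_l\Xi$, run chord steps from $x+V\tau$, using $(2d+1)2^l$ function values. Record $W^TF$ at the last evaluated point.

*Step 2.* Interpolate these records by a polynomial map $\hat g_l$ of degree at most $2d$. Let $\tau_{l+1}$ minimize $|\hat g_l(\tau)|$ on $|\tau-\tau_l|\le r_l$.

**Algorithm 2.1.** Put $K=(2d+1)|\Xi|+1$, and let $L$ be maximal with $K2^{L+1}\le m$. At $x=x_k$, run Zoom$(L)$. Obtain $x_{k+1}$ by $2^{L+1}$ chord steps from $x+V\tau_{L+1}$.

The second algorithm computes Taylor series. Let $\tau(t)$ be a polynomial with $\tau(0)=0$. We maintain polynomials $\hat\gamma$ and $\hat\varphi$, initially the constants $x$ and $W^TF(x)$. The *$j$th Taylor step* uses a step size $h_j$ and one function value. With $[t^j]$ denoting a coefficient, it sets $\tilde\gamma=\hat\gamma+t^jV[t^j]\tau$, and then

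$$
\begin{aligned}
\hat\gamma&\leftarrow\tilde\gamma-(t/h_j)^j\,\Gamma\big[F(\tilde\gamma(h_j))-(1-h_j/T)^dF(x)\big],\\
\hat\varphi&\leftarrow\hat\varphi+(t/h_j)^j\big[W^TF(\tilde\gamma(h_j))-\hat\varphi(h_j)\big].
\end{aligned}\tag{2}
$$

Write $\hat Y=(\hat\gamma,\hat\varphi)$. Put $\beta=\kappa(d-1)$ and $q=d+\beta$. Let $L_0$ be minimal with $2^{L_0-1}\ge q+1$.

**Procedure Path$(p)$.** Set $N=p+2q$ and $h_j=T^{(N+1)^{N+1-j}}$ for $1\le j\le N$.

*Step 1.* Run Zoom$(L_0)$ and put $\hat\tau=\tau_{L_0}$. Let $\hat G$ be the homogeneous part of degree $d$ of $\hat g_{L_0}(\hat\tau+\cdot)$.

*Step 2.* Choose $|v|\le1$ to maximize $|\det\hat G'(\hat\tau/T+Tv)|$. Set

$$M=\hat G'(\hat\tau/T+Tv),\qquad \tau(t)=\hat\tau\,t/T+v\,t(t-T).$$

*Step 3.* Perform Taylor steps $1,\dots,2q-1$ for $\tau(t)$, obtaining $\hat Y$. Do the same for $\tau(t)+t^qe_l$, obtaining $\hat Y_l$, for each coordinate vector $e_l\in\mathbb R^\kappa$. Define

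$$\hat Z(t)e_l=\sum_{i<q}t^i\,[t^{q+i}](\hat Y_l-\hat Y).$$

*Step 4.* For $j=2q,\dots,N$, perform the $j$th Taylor step and then, with $i=j-q+1$, set

$$\Delta=-T^{-i}M^{-1}\frac{\hat\varphi^{(d-1)}(T)}{(d-1)!},\qquad \tau\leftarrow\tau+t^i\Delta,\qquad \hat Y\leftarrow\hat Y+t^i\hat Z\Delta .$$

*Step 5.* Return $\hat\gamma(T)$.

Including $F(x)$, this uses at most $p+C_0$ function values, where

$$C_0=1+(2d+1)|\Xi|\,2^{L_0+1}+\kappa(2q-1)+2q .$$

**Algorithm 2.2.** Put $m'=m-C_0$ and $m''=\lfloor m'/(2d-1)\rfloor$.

- For even $k$, run Path$(dm'')$ at $x_k$ and apply $(d-1)m''$ chord steps to its output. The result is $x_{k+1}$.
- For odd $k$, let $x_{k+1}$ be the output of Path$(m')$ at $x_k$.

Both algorithms are $m$-step methods.

## 3. The local convergence

**Assumption 3.1.** (a) $F$ is $C^\infty$ near $x^*\in X^*$, and $\dim\ker J(x^*)=\kappa$. In infinite dimension, $J(x^*)$ is Fredholm of index zero.

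(b) For some $c>0$, we have $\|F(x)\|\ge c\operatorname{dist}(x,X^*)^d$ near $x^*$.

By Łojasiewicz's inequality [22], every real-analytic map on $\mathbb R^n$ satisfies (b) for some $d$.

In this section, constants may depend on $F$ and $m$, but not on the point $x$, which is taken sufficiently close to $x^*$. By (a), $\Gamma$ is uniformly bounded. Hence the map $y\mapsto(V^T(y-x),QF(y))$ has a local inverse $\Psi(\tau,z)$. Its domain has uniform size, and each of the finitely many derivatives that we use is uniformly bounded. Define

$$X(\tau)=\Psi(\tau,0),\qquad g(\tau)=W^TF(X(\tau)).$$

We call $g$ the *reduced map at $x$*. We have $\|F(X(\tau))\|=|g(\tau)|$, and the solutions near $x$ are the points $X(\tau)$ with $g(\tau)=0$.

**Assumption 3.2 (regular singular root of order $d$).** Assumption 3.1(a) holds, and the reduced map at $x^*$ is $g_d(\tau)+O(|\tau|^{d+1})$. Here $g_d$ is a homogeneous polynomial map of degree $d$, it has no real zero other than $0$, and $\det g_d'\not\equiv0$.

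For $\kappa=1$, this says exactly that the root has multiplicity $d$. By a *double root* we mean the case $d=2$, with any $\kappa$.

### 3.1. Properties of the chord step and the reduced map

Let $y^+$ be the chord step from $y$, and let $\tau=V^T(y-x)$. Since $\Gamma F(X(\tau))=0$ and $V^T(y-X(\tau))=0$, the mean value formula gives

$$\|y^+-X(\tau)\|\le C\big(\|y-x\|+\|X(\tau)-x\|\big)\,\|y-X(\tau)\|.\tag{3}$$

**Lemma 3.3.** *Under Assumption 3.2, $\|F(y)\|\ge c\|y-x^*\|^d$ near $x^*$. With $\tau^*=V^T(x^*-x)$, the reduced map at $x$ satisfies*

$$g(\tau^*+s)=G(s)+O(|s|^{d+1}),$$

*where $G$ is homogeneous of degree $d$. The coefficient norm of $\det G'$ is bounded away from zero.*

*Proof.* Let $X_*$ and $g_*$ belong to the reduction at $x^*$, and let $s$ be the corresponding coordinate of $y$. Then $\|y-X_*(s)\|\le C\|F(y)\|$. Hence $|s|^d\le C|g_*(s)|\le C'\|F(y)\|$, which proves the first claim.

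The map $\tau(s)=V^T(X_*(s)-x)$ is a local diffeomorphism with $\tau(0)=\tau^*$. As $F(X_*(s))=O(|s|^d)$, we have $X(\tau(s))-X_*(s)=O(|s|^d)$. Thus $g(\tau(s))=O(|s|^d)$, and Taylor's theorem gives the expansion. Finally, up to orthogonal changes of the bases $V$ and $W$, the map $G$ tends to $g_d$ as $x\to x^*$. ∎

### 3.2. Convergence order under a Hölderian error bound

**Lemma 3.4.** *Under Assumption 3.1, $g$ has a zero within $r_l$ of $\tau_l$ for $0\le l\le L+1$. For $l\le L$ and $j\le2d$,*

$$\|D^j(\hat g_l-g)(\tau)\|=O(r_l^{2d+1-j})\qquad(|\tau-\tau_l|\le r_l).$$

*Proof.* The first claim holds for $l=0$, because $\operatorname{dist}(x,X^*)=O(T)$ and $r_0=T^{1/2}$. Suppose that it holds for $l$.

All sample coordinates are $O(r_0)$. By (3), the $k$th evaluated point of a chord sequence is within $O(r_0^k)$ of $X(\tau)$. Since $r_l=r_0^{2^l}$, the records equal $g(\tau)+O(r_l^{2d+1})$. Rescaling the ball and comparing with the Taylor polynomial of $g$ proves the derivative estimates.

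The ball contains a zero of $g$, so $|g(\tau_{l+1})|=O(r_l^{2d+1})$. Assumption 3.1(b) now puts a zero within $O(r_l^{2+1/d})$ of $\tau_{l+1}$. For small $T$ this is at most $r_l^2=r_{l+1}$. ∎

**Theorem 3.5.** *Let Assumption 3.1 hold and let $m\ge8Kd$. From every $x_0$ sufficiently close to $x^*$, Algorithm 2.1 converges to a solution, and*

$$\operatorname{dist}(x_{k+1},X^*)\le C\operatorname{dist}(x_k,X^*)^{m/(4Kd)}.$$

*Proof.* By Lemma 3.4 and (3), $\operatorname{dist}(x_{k+1},X^*)=O(r_{L+1})=O(T^{2^L})$. Also $T^d=O(\operatorname{dist}(x_k,X^*))$ and $2^L>m/(4K)$. This gives the estimate, whose exponent is at least two.

The step length is $O(T^{1/2})$. The sum of the step lengths is therefore finite, and tends to zero as $x_0\to x^*$. By induction the iterates stay in the required neighbourhood, and they converge. ∎

### 3.3. Convergence order at regular singular roots

**Lemma 3.6.** *Under Assumption 3.2, the output $y$ of Path$(p)$ satisfies*

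$$\|y-x^*\|=O(T^p)=O(\|F(x)\|^{p/d}).$$

*Proof.* **Initialization.** Lemmas 3.3 and 3.4 give

$$|\tau^*|=O(T),\qquad|\hat\tau-\tau^*|\le T^{q+1},\qquad\hat G-G=O(T^{q+1}).$$

The initial polynomial $\tau(t)$ thus has bounded coefficients. It satisfies $\tau(T)=\hat\tau$ and $\tau'(T)=w:=\hat\tau/T+Tv$.

As a polynomial in $v$, the determinant in Step 2 has top homogeneous part $T^\beta\det\hat G'(v)$. By equivalence of norms on polynomials, its maximum modulus on the unit ball is at least $cT^\beta$. Hence

$$\|M^{-1}\|=O(T^{-\beta}).\tag{4}$$

**The exact path.** The polynomial $z(t)=(1-t/T)^dQF(x)$ has bounded coefficients, because $\|F(x)\|=T^d$. For a polynomial $\tau(t)$ with bounded coefficients and $\tau(0)=0$, define

$$\gamma(t)=\Psi(\tau(t),z(t)),\qquad\varphi(t)=W^TF(\gamma(t)),\qquad Y=(\gamma,\varphi).$$

Then $\gamma(0)=x$ and $\gamma(T)=X(\tau(T))$. Moreover $Y(t)=\Phi(\tau(t),t)$ for a map $\Phi$ with uniformly bounded derivatives.

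We show by induction that, after step $j$, the coefficients of $\hat Y$ are within $O(h_j)$ of those of the degree-$j$ Taylor polynomial of $Y$ at $0$.

**Taylor steps.** Suppose first that the stored coefficients are exact. Then $\gamma-\tilde\gamma=ut^j+O(t^{j+1})$ with $V^Tu=0$. Since $J$ is the Jacobian at $\gamma(0)$,

$$F(\tilde\gamma(h))=F(\gamma(h))-h^jJu+O(h^{j+1}).$$

We have $\Gamma Ju=u$, $W^TJu=0$ and $\Gamma F(\gamma(h))=(1-h/T)^d\Gamma F(x)$. So (2) produces the new coefficients with error $O(h_j)$. Errors $O(h_{j-1})$ in the stored coefficients add $O(h_{j-1}h_j^{-j})=O(h_j)$.

**Updates of the path.** Let $Z(t)$ be the Taylor polynomial of degree $q-1$ of $\partial_\tau\Phi(\tau(t),t)$. Step 4 does not change $Z$, because it alters only coefficients of degree above $q$. For bounded $\Delta$ and $i\ge q$,

$$\Phi(\tau(t)+t^i\Delta,t)=\Phi(\tau(t),t)+t^iZ(t)\Delta+O(t^{i+q}).\tag{5}$$

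Taking $i=q$ shows that $\hat Z-Z=O(h_{2q-1})$. Taking $i=j-q+1$ shows that Step 4 preserves the accuracy of $\hat Y$, provided that $\Delta=O(1)$.

**Convergence of the endpoint.** Put $e=\tau(T)-\tau^*$. Within the same induction, we show that before the update with index $i$, the coefficients of $\tau$ are bounded and

$$e=O(T^i),\qquad\tau'(T)=w+O(T^q).\tag{6}$$

This holds for the first index $i=q+1$.

Since $z$ vanishes to order $d$ at $T$, the functions $\varphi(t)$ and $g(\tau(t))$ have equal derivatives there through order $d-1$. Put $\pi(s)=\tau(T+s)-\tau(T)$. By Lemma 3.3,

$$g(\tau^*+\pi(s))=O(s^d),\qquad g'(\tau^*+\pi(s))=G'(\tau'(T))s^{d-1}+O(s^d).$$

Expanding $[s^{d-1}]\,g(\tau^*+e+\pi(s))$ in $e$ gives

$$\frac{\varphi^{(d-1)}(T)}{(d-1)!}=G'(\tau'(T))e+O(|e|^2)=Me+O(T^{q+i}).$$

Replacing $\varphi$ by $\hat\varphi$ adds $O(T^{j+2-d})$. Since $j+2-d-\beta=i+1$, estimate (4) yields

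$$T^i\Delta=-e+O(T^{i+1}).$$

So $\Delta=O(1)$, the new endpoint error is $O(T^{i+1})$, and $\tau'(T)$ changes by $O(T^{i-1})=O(T^q)$. This completes the induction.

At the end, $e=O(T^{N-q+2})$ and $\hat\gamma(T)=X(\tau(T))+O(T^{N+1})$. Since $X(\tau^*)=x^*$, the lemma follows. ∎

**Theorem 3.7.** *Let Assumption 3.2 hold and let $m\ge C_0+2(2d-1)$. From every $x_0$ sufficiently close to $x^*$, Algorithm 2.2 converges to $x^*$. For even $k$,*

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{m''},\qquad\|x_{k+2}-x^*\|\le C\|x_k-x^*\|^{m'm''}.$$

*Its R-order is at least $\sqrt{m'm''}=m/\sqrt{2d-1}-O(1)$, where the last term depends only on $\kappa$ and $d$.*

*Proof.* Let $k$ be even and $\varepsilon=\|x_k-x^*\|$. Then $T^d=O(\varepsilon)$, so Path$(dm'')$ returns $y=x^*+O(\varepsilon^{m''})$. Its coordinate satisfies $\tau=\tau^*+O(\varepsilon^{m''})$, and therefore $g(\tau)=O(\varepsilon^{dm''})$.

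The distance from $y$ to $X(\tau)$ is $O(\varepsilon^{m''})$. By (3), each chord step multiplies it by $O(\varepsilon)$. Hence

$$x_{k+1}=X(\tau)+O(\varepsilon^{dm''}),\qquad\|F(x_{k+1})\|=O(\varepsilon^{dm''}).$$

This gives the first estimate. Lemma 3.6 at $x_{k+1}$ gives the second. ∎

The constants and the convergence radius depend only on $\kappa,d,m$, local bounds for finitely many derivatives, the norm of $J(x^*)^+$, and the nondegeneracy of $g_d$. They are therefore uniform over the examples of the next section.

## 4. The lower bound

We now allow any deterministic $m$-step method, with arbitrary rules and access to all earlier answers. Adding evaluations if necessary, assume that it uses exactly $m$ values in each iteration.

Write $x=(\tau,u)\in\mathbb R\times\ell^2$ and $F^\circ(x)=(\tau^d,u)$. Problems are posed on $D=\{|\tau|<1,\ \|u\|<1\}$. Let $\Omega$ be the complex domain $\{|\tau|<2,\ \|u\|<2\}$, to which inner products are extended bilinearly. Put

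$$c_2=\sqrt3,\qquad c_d=\sqrt{2d}-\tfrac12\quad(d\ge3).$$

In this section, **all constants $C$ and $O(\cdot)$ depend only on $d$**.

**Theorem 4.1.** *Let $m\ge4d$, and let $\delta>0$ be sufficiently small in terms of $d$. For every deterministic $m$-step method there are a map $F$ and a starting point $x_0$ with these properties.*

*(a) $F$ is holomorphic on $\Omega$, real at real points, and $\sup_\Omega\|F-F^\circ\|\le C\delta$.*

*(b) $F$ has exactly one zero $x^*$ in $D$. It satisfies Assumption 3.2 with $\kappa=1$, and $\|x_0-x^*\|\le C\delta$.*

*(c) Every point $z$ evaluated in iterations $0,\dots,i$ satisfies*

$$\|z-x^*\|\ge\delta^{\,Cm^3P^i},\qquad P=(m+C)/c_d .$$

*In $\mathbb R^n$, the same holds for the first $k$ iterations if $n\ge(2d+1)km+d+1$.*

Appending equations $\tau_l^d=0$ in new variables gives examples of any corank.

### 4.1. Construction of the equation

Number the evaluation points $z_t=(s_t,u_t)$, $t\ge0$. The Jacobian points are $x_i=z_{im}$, with first coordinates $\tau_i=s_{im}$. Put

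$$\theta_t=\delta8^{-t},\qquad\psi_i(\tau)=\prod_{j=0}^i(\tau-\tau_j),\qquad\psi_{-1}=1 .$$

We build polynomial maps $F_t=(f_t,U_t)$ and answer the query at $z_t$ with $F_t$. We maintain the following objects:

- a finite-dimensional subspace $S_t\subset\ell^2$ containing $u_0,\dots,u_t$;
- the zero set of $U_t$, which is a polynomial curve $u=\gamma_t(\tau)$;
- a $d$-fold zero $\sigma_t$ of $g_t(\tau)=f_t(\tau,\gamma_t(\tau))$.

With orthonormal vectors $e_j$, start from

$$x_0=(\delta,0),\quad S_0=\{0\},\quad\gamma_0=\delta\sum_{j<d}\tau^je_j,\quad F_0=(\tau^d,u-\gamma_0(\tau)),\quad\sigma_0=0 .$$

Let $y_t(\tau)$ be the projection of $\gamma_t(\tau)$ onto $S_t^\perp$. Let $D_{t,k}(\tau)$ be the $k$-dimensional volume spanned by its first $k$ Taylor coefficients at $\tau$, with $D_{t,0}=1$. Put

$$H_t=\max_{0\le j<d}D_{t,j+1}/D_{t,j}.$$

We also maintain nested intervals $I_t=[\sigma_t-R_t,\sigma_t+R_t]$ with the following property.

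**(I)** On $I_t$, each of the polynomials $D_{t,1}^2,\dots,D_{t,d}^2$, $\psi_{\lfloor t/m\rfloor}$ and $\tau-s_t$ has no zero, and its modulus varies by at most a factor $2$.

This holds initially with $R_0=\delta^2$. Now suppose that the method has chosen $z_{t+1}$, and let $i=\lfloor t/m\rfloor$.

**Moving the curve.** Choose a unit vector $w\perp S_t$ with $u_{t+1}\in S_{t+1}:=S_t+\mathbb Rw$. Let $\mathcal L$ be the span of all vectors of $\ell^2$ used so far, including $w$. Choose an isometry $E:\mathbb R^{2d}\to\mathcal L^\perp$.

Write $U_{im}(x_i)=\alpha_i\nu_i$, where $\alpha_i\ge0$ and $\|\nu_i\|=1$; take $\nu_i=0$ if $\alpha_i=0$. Define $\zeta_i(x)=\alpha_i-\langle\nu_i,U_{im}(x)\rangle$ and

$$\mu_i(x)=\psi_{i-1}(\tau)\big(\tau^k(\tau-\tau_i),\ \tau^k\zeta_i(x)\big)_{0\le k<d},\qquad U_{t+1}=U_t-\theta_t\langle w,u\rangle E\mu_i .$$

The factor $\langle w,u\rangle$ vanishes at $z_0,\dots,z_t$, and $\mu_i$ vanishes at $x_0,\dots,x_i$. So all earlier values and Jacobians are preserved.

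The terms added after time $im$ are orthogonal to $\nu_i$. Thus $\zeta_i=\alpha_i$ on the curve $\gamma_t$. Let $\bar\mu_i(\tau)$ denote $\mu_i$ with $\zeta_i$ replaced by $\alpha_i$, and put $c(\tau)=\langle w,y_t(\tau)\rangle$.

The map $U_t-u$ takes values in $\mathcal L$. Both it and $\mu_i$ depend on $u$ only through its projection onto $\mathcal L$. Splitting $U_{t+1}=0$ along $\mathcal L\oplus\mathcal L^\perp$ therefore gives

$$\gamma_{t+1}=\gamma_t+\theta_tcE\bar\mu_i,\qquad y_{t+1}=y_t-cw+\theta_tcE\bar\mu_i.\tag{7}$$

**Lemma 4.2.** *Let $\tau\in(-1,1)$ and $\psi_i(\tau)\ne0$. Let $\xi\in\mathbb R^{2d}$ be such that $\theta_t\langle\xi,\bar\mu_i(s)\rangle\equiv1$ modulo $(s-\tau)^d$. Then, at $\tau$,*

$$D_{t+1,1}\ge\theta_t|\psi_i|D_{t,1},\qquad D_{t+1,d}\ge\frac{D_{t,d}}{\max(1,|\xi|)},$$

$$D_{t+1,2}\ge\theta_t\big(|\psi_i|D_{t,2}-|\psi_i'|D_{t,1}^2\big).$$

*Proof.* One component of $\bar\mu_i$ is $\psi_i$, and $\theta_t|\psi_i|\le1$. So (7) gives the first inequality.

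Define a linear map on $S_{t+1}^\perp$ by $E\eta\mapsto\langle\xi,\eta\rangle w$ on the range of $E$, and by the identity on its orthogonal complement. It expands volumes by at most $\max(1,|\xi|)$. It sends the first $d$ Taylor coefficients of $y_{t+1}$ to those of $y_t$. This proves the second inequality.

For the third, project away all new components except $\theta_t\psi_ic$, which cannot increase areas. If $\psi_i$ were constant, the remaining pair would be the image of $(y_t,y_t')$ under scaling of one direction by $\theta_t\psi_i$. Its area would be at least $\theta_t|\psi_i|D_{t,2}$. The extra derivative term $\theta_t\psi_i'c$ changes the exterior product by at most $\theta_t|\psi_i'|D_{t,1}^2$. ∎

Such a vector $\xi$ exists, by using the components $\tau^k\psi_i$. Hence no $D_{t,k}$ with $k\le d$ vanishes identically.

**Choosing the new root.** Set

$$r_t=\theta_t\min\{R_t,\ |\psi_i(\sigma_t)|H_t(\sigma_t)\},\qquad R_{t+1}=\theta_tr_t.\tag{8}$$

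By (7), the polynomials in (I) at time $t+1$ have total degree $N_t=O((t+1)^2)$. Choose $\sigma_{t+1}$ within $r_t$ of $\sigma_t$, at distance at least $r_t/(N_t+1)$ from all their complex zeros.

On $I_{t+1}$, each linear factor then varies by a factor $1+O(\theta_tN_t)$. Since $\theta_tN_t^2=O(\delta)$, property (I) holds. Also, $I_{t+1}$ lies in the middle half of $I_t$.

**Moving the root.** Let $j$ attain the maximum in $H_t(\sigma_t)$. For $s\in I_t$, let $\omega(s)$ be the vector in the span of the first $j+1$ Taylor coefficients of $y_t$ at $s$ such that

$$\langle\omega(s),y_t(\tau)\rangle\equiv(\tau-s)^j\pmod{(\tau-s)^{j+1}}.$$

Its norm is $D_{t,j}(s)/D_{t,j+1}(s)$. Put

$$p_s(\tau)=\frac{(\tau-s)^{d-1-j}\omega(s)}{\psi_i(s)},\qquad k_s(\tau)=\psi_i(\tau)\langle p_s(\tau),y_t(\tau)\rangle .$$

Then $k_s\equiv(\tau-s)^{d-1}$ modulo $(\tau-s)^d$. For $s$ between $\sigma_t$ and $\sigma_{t+1}$, define $\chi$ and $g^s$ by

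$$g^s=g_t+\int_{\sigma_t}^s\chi(s')k_{s'}\,ds',\qquad\chi(s)=-\frac{(g^s)^{(d)}(s)}{(d-1)!}.$$

This is a linear Volterra equation for $\chi$. Assume inductively that $\gamma_t$ and $F_t-F^\circ$ are bounded by $1$ on their complex domains. By (I), the kernel is $O\big(3^i/(|\psi_i(\sigma_t)|H_t(\sigma_t))\big)$. By (8), the integral operator has norm $O(\delta)$. So a continuous solution exists, and $\chi=O(1)$.

The functions $m_l(s)=(g^s)^{(l)}(s)$ satisfy $m_l'=m_{l+1}$ for $l<d-1$, and $m_{d-1}'=0$. For $l<d$ they vanish at $\sigma_t$, and hence everywhere. Thus $g^s$ vanishes to order $d$ at $s$. Set

$$p=\int_{\sigma_t}^{\sigma_{t+1}}\chi(s)p_s\,ds,\qquad f_{t+1}=f_t+\psi_i(\tau)\langle p(\tau),u\rangle .$$

The coefficients of $p$ lie in $\mathcal L\cap S_t^\perp$ and have norm $O(\theta_t)$. Earlier values and Jacobians are again preserved. As $f_{t+1}$ does not depend on the directions in the range of $E$, we have $g_{t+1}=g^{\sigma_{t+1}}$, as required.

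**The limit.** The increments of $F_t$ and $\gamma_t$ on their complex domains are $O(3^i\theta_t)=O(\delta(3/8)^t)$. This justifies the inductive bounds. It also gives limits $F=(f,U)$, $\gamma$, $g$ and $\sigma$, where $F$ satisfies (a) and reproduces every answer.

On $D$ we have $\partial_uU=I+O(\delta)$, so $U$ vanishes only on the curve $\gamma$. The function $g=\tau^d+O(\delta)$ vanishes to order $d$ at $\sigma$. By Rouché's theorem it has exactly $d$ zeros in $|\tau|<1$, counted with multiplicity. So $x^*=(\sigma,\gamma(\sigma))$ is the only zero of $F$ in $D$, and it has corank one and multiplicity $d$. This proves (b).

### 4.2. Bounds for one iteration

Put $\lambda=m/(2d)\ge2$ and $B_0=C_1m^2\log(1/\delta)$, with $C_1$ large. Define

$$B_{i+1}=\max\{-\log|\tau_{i+1}-\sigma|,\ \lambda B_i\},\qquad A_i=\min\{\max(-\log\alpha_i,B_i),\ dB_i\}.$$

Roughly, $B_i$ measures the accuracy of $x_i$ along the curve, and $A_i$ its accuracy across the curve. We have

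$$B_i\le A_i\le dB_i,\qquad|\tau_i-\sigma|\ge e^{-B_i},\qquad\sum_{j<i}B_j\le CB_i/m.$$

Since $B_i\ge2^iB_0$, a large $C_1$ ensures that, for $t\le(i+1)m$,

$$i+1+\log(1/\theta_t)\le B_i/m,\qquad\tfrac12R_0\prod_{t'<t}\theta_{t'}^2\ge e^{-B_i}.$$

Unrolling (8) therefore gives, for these $t$,

$$\tfrac12R_t\ge e^{-B_i}\min\Big\{1,\ \min_{t'<t}|\psi_{\lfloor t'/m\rfloor}(\sigma_{t'})|H_{t'}(\sigma_{t'})\Big\}.\tag{9}$$

**Lemma 4.3.** *Let $\tau\in(-1,1)$ satisfy $|\tau-\tau_j|\ge\frac12e^{-B_j}$ for all $j\le i$. Put $\ell_t=-\log D_{t,1}(\tau)\ge0$ and $v_t=-\log D_{t,d}(\tau)$. If $\lfloor t/m\rfloor=j\le i$, then*

$$\ell_{t+1}-\ell_t\le(1+C/m)B_j,\qquad v_{t+1}-v_t\le A_j+CB_j/m .$$

*If also $d=2$ and $v_t\le2\ell_t-2B_j$, then $v_{t+1}-v_t\le(1+C/m)B_j$.*

*Proof.* We apply the three inequalities of Lemma 4.2 in turn. The first gives the bound for $\ell$, since $-\log(\theta_t|\psi_j(\tau)|)\le(1+C/m)B_j$.

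To choose $\xi$, invert either $\theta_t\alpha_j\psi_{j-1}$ or $\theta_t\psi_j$ modulo $(s-\tau)^d$. Each factor $s-\tau_l$ contributes at most a factor $Ce^{dB_l}$ to the coefficient norm. Thus we can take

$$\log|\xi|\le\min(-\log\alpha_j,dB_j)+CB_j/m\le A_j+CB_j/m .$$

Finally, $|\psi_j'/\psi_j|\le2(j+1)e^{B_j}\le\frac12e^{2B_j}$. Under the last hypothesis, the third inequality gives $D_{t+1,2}\ge\frac12\theta_t|\psi_j|D_{t,2}$. ∎

Write $A=A_i$, $B=B_i$ and $k(t)=\max(t-im,0)$. The initial values and the earlier iterations contribute $O(B)$ to $\ell_t$ and $v_t$. Hence, for $t\le(i+1)m$,

$$\ell_t\le(k(t)+C)B,\qquad v_t\le k(t)A+CB,\qquad\ell_{(i+1)m}\le\ell_t+(m-k(t)+C)B.\tag{10}$$

For $d=2$ we need a sharper consequence. Put $\eta=2/A-1/B\in[0,1/B]$. Then

$$\Phi_t:=\eta v_t+(1/B-\eta)\ell_t\le k(t)+C.\tag{11}$$

To see this, note that (10) gives (11) for $t\le im$. It also does so whenever $v_t>2\ell_t-2B$, because then $\Phi_t\le v_t/A+1$. For any other $t$, start from the last earlier index of one of these two kinds. By Lemma 4.3, the first step increases $\Phi$ by at most $C$, and each further step by at most $1+C/m$. This proves (11).

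**Lemma 4.4.** *Let $A'=A_{i+1}$ and $B'=B_{i+1}$. Then*

$$A'/B\le m+C.\tag{12}$$

*For some $b\in[1,d]$,*

$$\frac{B'}A\Big(d+\frac{b(b-1)}2\Big)+\frac{(A'-bB')_+}B\le m+C.\tag{13}$$

*If $d=2$, then*

$$\Big(\frac2A-\frac1B\Big)B'+\frac{A'}B\le m+C.\tag{14}$$

*Proof.* If $B'=\lambda B$, all three follow from $A'\le dB'$, with $b=1$. Otherwise $\tau=\tau_{i+1}$ satisfies $|\tau-\sigma|=e^{-B'}$ with $B'>2B$. So Lemma 4.3 applies at $\tau$.

The point $\tau$ belongs to $I_0$, but by (I) it does not belong to $I_{(i+1)m}$. Let $t_1$ be the first index with $\tau\notin I_{t_1}$. Since $\sigma$ lies in the middle half of that interval, $e^{-B'}\ge R_{t_1}/2$. By (9) and (I), there is $t<t_1$ with

$$-\log H_t(\tau)\ge B'-CB.\tag{15}$$

Fix this $t$ and put $k=k(t)$. In particular, $B'\le\ell_t+CB$.

Next, $u_{(i+1)m}\in S_{(i+1)m}$ and $\partial_uU_{(i+1)m}=I+O(\delta)$. Therefore

$$\alpha_{i+1}\ge\tfrac12\|u_{(i+1)m}-\gamma_{(i+1)m}(\tau)\|\ge\tfrac12\|y_{(i+1)m}(\tau)\|.$$

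Since $A'\le\max(-\log\alpha_{i+1},B')$, estimate (10) gives

$$A'\le\ell_t+(m-k+C)B.\tag{16}$$

Together with (10), this proves (12). For $d=2$, (15) gives $v_t-\ell_t\ge B'-CB$. Substituting this and (16) into (11) proves (14).

It remains to prove (13). Both $\tau$ and $\sigma$ lie in $I_t$, so $R_t\ge e^{-B'}/2$. Markov's inequality for polynomials and (I) give

$$\|y_t^{(j)}(\tau)\|\le2\big((\deg y_t)^2/R_t\big)^j\|y_t(\tau)\|.$$

Combining this with (15), we obtain at $\tau$

$$-\log(D_{t,j+1}/D_{t,j})\ge\max(B',\ell_t-jB')-CB\qquad(0\le j<d).$$

Let $b$ be the point of $[1,d]$ nearest to $\ell_t/B'$. The sum $\sum_{j<d}\max(1,b-j)$ is the piecewise linear interpolant, at the integers, of the convex function $d+b(b-1)/2$. Summing over $j$ therefore gives

$$B'\big(d+b(b-1)/2\big)\le v_t+CB\le kA+C'B.$$

Also $(A'-bB')_+\le(m-k+C)B$. This follows from (16) if $b<d$, and from $A'\le dB'$ if $b=d$. Dividing the two estimates by $A$ and $B$ respectively and adding proves (13). ∎

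### 4.3. The order barrier

*Proof of Theorem 4.1(c).* We first show that

$$B_i\le CB_0P^i.\tag{17}$$

**Case 1: $d=2$.** Define $\Lambda_i=\min\{A_i,(A_i+B_i)/\sqrt3\}$, so that $B_i\le\Lambda_i\le2B_i$. Put $\rho=A/B\in[1,2]$ and $a=2/\rho-1\in[0,1]$. By (14),

$$(m+C)B\ge a(A'+B')+(1-a)A'\ge\phi(\rho)\Lambda_{i+1},$$

where

$$\phi(\rho)=2-\sqrt3+\frac{2(\sqrt3-1)}\rho .$$

On $[1,2]$, the function $\rho\phi(\rho)$ increases from $\sqrt3$, while $(1+\rho)\phi(\rho)$ decreases to $3$. Thus $\phi(\rho)\Lambda_i\ge\sqrt3B$. It follows that $\Lambda_{i+1}\le(m+C)\Lambda_i/\sqrt3$, which gives (17).

**Case 2: $d\ge3$.** Put $s=\sqrt{2d}$, $r=A/(sB)$ and $r'=A'/(sB')$. Since $d+b^2/2\ge bs$,

$$d+b(b-1)/2\ge(c_d/s)(d+b^2/2).$$

Insert this in (13) and minimize over $b\ge0$. Together with (12), this gives

$$c_d\max\{r',Y(r,r')\}\,B'\le(m+C)B,\tag{18}$$

where

$$Y(r,r')=\begin{cases}(1+r'^2)/(2r),&r'\le r,\\ (1-r^2)/(2r)+r',&r'\ge r.\end{cases}$$

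Define $\Theta(r)=\sqrt r\,e^{r^2/4}$ for $r\le1$. For $r\ge1$, define $\Theta(r)=\Theta(p)/p$, where $p=p(r)\in(0,1]$ solves $(1+p^2)/(2p)=r$. The logarithmic derivative of $\Theta$ is $(1+r^2)/(2r)$ on $(0,1]$ and $p(r)$ on $[1,\infty)$. Hence $\Theta(r)/r$ is nonincreasing, and $\Theta(r)/(1+r^2)$ is nondecreasing on $(0,1]$. We claim that

$$\Theta(r')\le\Theta(r)\max\{r',Y(r,r')\}.\tag{19}$$

Suppose that $r\ge1$. For $r'\ge p(r)$, the first monotonicity gives $\Theta(r')\le r'\Theta(r)$. For $r'\le p(r)$, the second gives $\Theta(r')\le Y(r,r')\Theta(r)$.

Suppose that $r\le1$, and consider $\Theta(r')/Y(r,r')$ as a function of $r'$. It is nondecreasing on $(0,r]$ by the second monotonicity. It is nondecreasing on $[r,1]$, because there $(\log\Theta)'\ge1\ge1/Y$. For $r'\ge1$, its derivative has the sign of $p(r')-r$. Its maximum is thus attained when $p(r')=r$. There $Y=1/r$ and the ratio equals $\Theta(r)$. This proves (19).

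By (18) and (19), $B'\Theta(r')\le(m+C)B\,\Theta(r)/c_d$. All the ratios $r$ lie in $[1/s,d/s]$, so (17) follows.

**All evaluation points.** Let $t\le(i+1)m$. By (I), $s_t\notin I_t$, so $|s_t-\sigma|\ge R_t/2$. Apply (10) at $\tau=\sigma$, and use (9), (I) and $H_{t'}\ge D_{t',1}$. This gives

$$\|z_t-x^*\|\ge|s_t-\sigma|\ge e^{-(m+C)B_i}.$$

With (17) and the definition of $B_0$, this is (c).

Each step of the construction uses at most $2d+1$ new dimensions. For the assertion in $\mathbb R^n$, stop at $t=km$ and take $F=F_{km}$. ∎

## 5. The singular test problems

The problems of [7] that are used in [6] start from a map $F$ with a nonsingular root $x^*$. They have the form

$$\tilde F(x)=F(x)-J(x^*)\Pi(x-x^*),$$

where $\Pi$ is an orthogonal projector of rank $\kappa=1$ or $2$. The quadratic part of the reduced map is $\frac12W^TF''(x^*)[V\tau,V\tau]$. Whenever it has no nonzero real zero and its Jacobian determinant is not identically zero, Assumption 3.2 holds with $d=2$.

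For example, take Rosenbrock's system $F=(1-x_1,\,10(x_2-x_1^2))$, and let $\Pi$ project onto the span of $(1,1)$. With $u=(x_1-x_2)/2$,

$$\tilde F=\big(-u,\ -30u-10(x_1-1)^2\big).$$

This is a double root of corank one. The local error bound fails, so the order-$(m+1)$ theorem does not apply, whereas Theorem 3.7 does.

We report no numerical experiments. The constant $C_0$ is large, and the step sizes $h_j$ require very high working precision. Algorithm 2.2 establishes what the evaluations permit in exact arithmetic, and it is not intended for fixed-precision use.

## 6. Conclusions

Order proportional to the number of function values per Jacobian does not require the local error bound. For smooth equations, a Hölderian bound with any known exponent is enough, given the corank. At double roots, the best dimension-independent R-order of deterministic $m$-step methods is $m/\sqrt3+O(1)$. At regular singular roots of order $d\ge3$, the best coefficient of $m$ lies between $1/\sqrt{2d-1}$ and $1/(\sqrt{2d}-\frac12)$. Its exact value for fixed $d\ge3$ is not determined here.
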